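# How Much Continuity Does Markovian Stochastic Approximation Need? The Critical Hölder Exponents 0, 1/3 and 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic approximation with a strongly monotone mean operator, a constant step-size $\alpha$, and data from a finite ergodic Markov chain. For Lipschitz updates, Mitra's inductive analysis of TD learning gives a limiting mean-square error of order $\alpha$, up to a logarithm. We determine how far the Lipschitz assumption can be weakened, for every such chain. For $h$-Hölder updates, the worst-case error has order $\alpha$, $\alpha+\alpha^{2h/(1-h)}$ or $\alpha+\alpha^{2h}$, according to whether the maximal correlation between consecutive samples is $0$, lies in $(0,1)$, or is $1$. Upper and lower bounds match up to constants, except for a squared logarithm in the middle case at $h=1/3$. Reversible chains that are not i.i.d. therefore have critical exponent $1/3$, however slowly they mix. The transition tuples used by TD learning have critical exponent $1/2$, however quickly they mix. The upper bound behind the exponent $1/3$ comes from a multiscale entropy argument, which also shows that randomly losing updates can improve the rate.

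## 1 Introduction

Temporal-difference (TD) learning is an instance of the stochastic approximation (SA) recursion
$$\theta_{t+1}=\theta_t+\alpha_t\,g(\theta_t;X_t), \tag{1}$$
where $\{X_t\}$ is a Markov chain. The aim is to find the root $\theta^*$ of the steady-state mean $\bar g$ of $g$. Mitra [1] gave a short inductive analysis of TD learning and extended it to (1) under two hypotheses: $\bar g$ is strongly monotone, and each $g(\cdot\,;x)$ is Lipschitz. With a constant step-size $\alpha$, his Theorem 4 gives a limiting mean-square error $O(\alpha\tau)$, where $\tau=O(\log(1/\alpha))$ is a mixing time.

That proof uses the Lipschitz hypothesis only to replace the current iterate by an older one inside the Markovian error term. With independent samples the term vanishes, and no continuity is needed. This raises the question we study: *how rough can the update be before dependence in the data changes the convergence rate?*

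**Related Work.** The finite-time analyses of TD learning in [2, 3] concern affine updates, and the nonlinear extensions in [1, 4] assume Lipschitz updates. The finer results on bias and limiting distributions in [5, 6, 7] also work with Lipschitz updates.

Rougher updates appear in the classical theory. Benveniste, Métivier and Priouret [8] allow Hölder exponents in $[1/2,1]$ in their conditions on the Poisson equation. Almost sure convergence is proved under general Hölder conditions in [9], and under an averaged condition that permits discontinuities in [10]. These arguments charge each step for the change in $g$ over a distance of order $\alpha$. In our setting, this accounting gives the error bound $O(\alpha+\alpha^{2h})$. We record it in Theorem 1 and regard it as routine. We know of no earlier result that shows this bound to be necessary, or improves it for a general class of dependent data.

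**Our Contribution.** The answer depends on the maximal correlation $\varrho$ between $X_t$ and $X_{t+1}$.

| Chain | Examples | Worst-case limiting error | Critical exponent |
|---|---|---|---|
| $\varrho=0$ | i.i.d. samples | $\alpha$ | $0$ |
| $0<\varrho<1$ | all other reversible or lazy chains | $\alpha+\alpha^{2h/(1-h)}$ | $1/3$ |
| $\varrho=1$ | transition tuples $(s_t,s_{t+1})$ | $\alpha+\alpha^{2h}$ | $1/2$ |

Each row is sharp for *every* chain in it. Each lower bound comes from a fixed problem, in dimension one or two, that works for all small $\alpha$. The only gap is a factor $\log^2(1/\alpha)$ in the middle row at $h=1/3$. The obstruction in the last row holds on every sample path, for all small non-increasing step-sizes, and after any averaging of the iterates.

The main step is the upper bound in the middle row. A rough update creates bias only if the fine-scale position of $\theta_t$ carries information about $X_t$. When $\varrho<1$, each transition of the chain converts part of this information into entropy. The entropy is bounded, so the update must remove it again. At spatial scale $\lambda$, an $h$-Hölder update removes only $O(\alpha\lambda^{h-1})$ per step. Oscillations of $g$ at that scale have size $\lambda^h$, so their squared contribution to the bias is $O(\alpha\lambda^{3h-1})$. This is the source of the exponent $1/3$.

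**Motivation and Applications.** Hölder updates arise when a TD error is passed through a fractional power, as in risk-sensitive learning [11]. They also model iterate-dependent perturbations of a Lipschitz scheme, which are a main motivation of [1]. For such updates, the mixing time does not determine even the exponent of the rate. Section 5 gives a further consequence: losing each update with any fixed probability moves a chain from the last row of the table to the middle row.

## 2 Background on Markovian Stochastic Approximation

Let $\{X_t\}$ have transition matrix $P$ on a finite set $\mathcal X$ with at least two elements. The law of $X_0$ is arbitrary, and $\theta_0\in\mathbb R^d$ is deterministic. Unless stated otherwise, $\alpha_t=\alpha$ and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.** The matrix $P$ is irreducible and aperiodic.

Let $\pi$ be the stationary law. There are $C>0$ and $\zeta\in(0,1)$ such that
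$$\max_x\|P^k(x,\cdot)-\pi\|_1\le C\zeta^k\qquad\text{for all }k\ge0. \tag{2}$$
Put $\bar g(\theta)=\sum_x\pi(x)g(\theta;x)$. We call a function *centered* if its $\pi$-average over $x$ is zero for every value of its other arguments.

**Assumption 2.** There are $h\in(0,1]$ and $L,\sigma\ge1$ such that, for all $\theta,\theta',x$,
$$\|g(\theta;x)-g(\theta';x)\|\le L\big(\|\theta-\theta'\|+\|\theta-\theta'\|^h\big),\qquad \|g(\theta;x)\|\le L(\|\theta\|+\sigma).$$

**Assumption 3.** The map $\bar g$ has a root $\theta^*$ with $\|\theta^*\|\le\sigma$, and for some $\beta>0$,
$$\langle\theta-\theta^*,\bar g(\theta)\rangle\le-\beta\|\theta-\theta^*\|^2\qquad\text{for all }\theta.$$

The case $h=1$ is the setting of [1, Theorem 4]. Since $r^h\le\lambda^h(1+r/\lambda)$, Assumption 2 implies
$$\|g(\theta;x)-g(\theta';x)\|\le2L\lambda^{h-1}\big(\lambda+\|\theta-\theta'\|\big)\qquad\text{for all }\lambda\in(0,1]. \tag{3}$$

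**Definition 1.** With $\|f\|_\pi^2=\sum_x\pi(x)f(x)^2$, the *maximal correlation* of the chain is
$$\varrho=\max\{\|Pf\|_\pi:\ f\text{ centered},\ \|f\|_\pi=1\}\in[0,1].$$

We have $\varrho=0$ exactly when every row of $P$ equals $\pi$. The other extreme has a classical description [12].

**Lemma 1.** *We have $\varrho=1$ if and only if there are functions $b,b^+:\mathcal X\to\{0,1\}$, with $b$ non-constant, such that $b(x')=b^+(x)$ whenever $P(x,x')>0$.*

*Proof.* For every $f$,
$$\|f\|_\pi^2-\|Pf\|_\pi^2=\sum_x\pi(x)\operatorname{Var}\big(f(X_{t+1})\mid X_t=x\big). \tag{4}$$
So $\varrho=1$ exactly when $X_t$ determines $f(X_{t+1})$ for some non-constant $f$. Take $b$ to be the indicator of a level set of $f$. ∎

If $P(x,x)>0$ for all $x$, irreducibility forces any such $b$ to be constant, so $\varrho<1$. If $P$ is reversible, $\varrho$ is the second largest eigenvalue modulus, so again $\varrho<1$. Consecutive TD tuples $X_t=(s_t,s_{t+1})$ share a state, so for them $\varrho=1$. This holds even if the states $s_t$ are independent.

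We write $d_t=\mathbb E\|\theta_t-\theta^*\|^2$ and, reading $2/0$ as $\infty$, define
$$p=\begin{cases}1,&\varrho=0,\\ \min\{1,\,2h/(1-h)\},&0<\varrho<1,\\ \min\{1,\,2h\},&\varrho=1.\end{cases} \tag{5}$$
The positive constants $C$, $c$ and $\bar\alpha$ depend only on $(P,d,h,L,\sigma,\beta)$ and may change between occurrences.

## 3 Convergence Analysis

Throughout this section, Assumptions 1–3 hold and $\alpha\le\bar\alpha$ is small. We translate coordinates so that $\theta^*=0$; then $\|g(\theta;x)\|\le C(1+\|\theta\|)$. Define
$$u=g-\bar g,\qquad e_t=\mathbb E\langle\theta_t,u(\theta_t;X_t)\rangle,\qquad M_t=1+\max_{k\le t}d_k.$$
Expanding $\|\theta_{t+1}\|^2$ and using Assumption 3 gives
$$d_{t+1}\le(1-2\alpha\beta)d_t+C\alpha^2M_t+2\alpha e_t. \tag{6}$$
This step uses no continuity. All the work lies in bounding $e_t$, and we begin with the usual device of conditioning on the past.

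**Lemma 2.** *Let $v$ be centered, with $\|v(\theta;x)\|\le C(1+\|\theta\|)$ and*
$$\|v(\theta;x)-v(\theta';x)\|\le\ell\,(\alpha+\|\theta-\theta'\|),$$
*where $\alpha\ell\le C$. Then*
$$\mathbb E\langle\theta_t,v(\theta_t;X_t)\rangle\le C(\alpha+\zeta^t)M_t+C\alpha\ell\sqrt{M_td_t}.$$

*Proof.* The function $G(\theta;x)=\langle\theta,v(\theta;x)\rangle$ is centered, and
$$G(\theta_t;X_t)=G(\theta_0;X_t)+\sum_{k=0}^{t-1}\big[G(\theta_{k+1};X_t)-G(\theta_k;X_t)\big].$$
By (2), the first term has mean at most $C\zeta^tM_t$. Since $\|\theta_{k+1}-\theta_k\|\le C\alpha(1+\|\theta_k\|)$,
$$\max_x|G(\theta_{k+1};x)-G(\theta_k;x)|\le C\alpha(1+\|\theta_k\|)^2+C\alpha\ell\,\|\theta_k\|(1+\|\theta_k\|).$$
Both $\theta_k$ and $\theta_{k+1}$ are determined by $X_0,\dots,X_k$. Conditioning on these variables and using (2), the $k$-th summand has mean at most
$$C\zeta^{t-k}\big(\alpha M_t+\alpha\ell\sqrt{M_td_k}\big).$$
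Minkowski's inequality gives $\sqrt{d_k}\le\sqrt{d_t}+C\alpha(t-k)\sqrt{M_t}$. Substituting this and summing over $k$ proves the claim. ∎

This is enough to run the induction of [1].

**Theorem 1 (Boundedness).** *Let $B=2(1+d_0)$. For $\alpha\le\bar\alpha$ and all $t\ge0$, we have $M_t\le B$ and*
$$d_t\le e^{-\alpha\beta t}d_0+CB(\alpha+\alpha^{2h}).$$

*Proof.* By (3) with $\lambda=\alpha$, Lemma 2 applies to $u$ with $\ell=4L\alpha^{h-1}$. Young's inequality and (6) give
$$d_{t+1}\le(1-\alpha\beta)d_t+C\alpha(\alpha+\alpha^{2h}+\zeta^t)M_t.$$
Since $M_t$ is non-decreasing, unrolling gives
$$d_{t+1}\le(1-\alpha\beta)^{t+1}d_0+C(\alpha+\alpha^{2h})M_t.$$
Choose $\bar\alpha$ so that $C(\alpha+\alpha^{2h})\le1/2$. Then $M_t\le B$ implies $1+d_{t+1}\le B$, and both claims follow by induction. ∎

To do better when $\varrho<1$, we measure the dependence between $\theta_t$ and $X_t$ one scale at a time. Let $N$ be a standard Gaussian vector in $\mathbb R^d$, independent of the chain. It appears only in the analysis. For $\lambda>0$, put
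$$Y_t=\theta_t+\lambda N,\qquad \nu_t=\mathbb P(X_t=\cdot\mid Y_t),\qquad \Delta_t(\lambda)^2=\mathbb E\|\nu_t-\pi\|_1^2.$$

Write $H$ for differential entropy and $\mathrm{KL}$ for relative entropy. The next two lemmas are proved in the Appendix. The first limits the entropy that an update can remove. It places no bound on the size of $v$, because translations preserve entropy.

**Lemma 3.** *Let $\Theta$ take finitely many values in $\mathbb R^d$ and be independent of $N$. Suppose that $\|v(\theta)-v(\theta')\|\le\epsilon(\lambda+\|\theta-\theta'\|)$ for all $\theta,\theta'$, where $\epsilon\le1/2$. Then*
$$H(\Theta+v(\Theta)+\lambda N)\ge H(\Theta+\lambda N)-6d\epsilon.$$

The second, which goes back to Miclo [13], bounds from below the entropy that a transition produces.

**Lemma 4.** *For every probability vector $\nu$ on $\mathcal X$,*
$$\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu P\|\pi)\ge\tfrac14(1-\varrho^2)\|\nu-\pi\|_1^2.$$

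Balancing these two effects gives our key estimate.

**Lemma 5.** *Suppose $\varrho<1$ and $h<1/2$. Let $\lambda_*=(4L\alpha)^{1/(1-h)}$, fix $T\ge1$, and put $w_t=(1-\alpha\beta)^{T-1-t}$. For every $\lambda\in[\lambda_*,1]$,*
$$\sum_{t=0}^{T-1}w_t\,\Delta_t(\lambda)^2\le CB\lambda^{h-1}.$$

*Proof.* For a pair $(Y,X)$ with joint density $f(y,x)$, define
$$S(Y,X)=-\sum_x\int f(y,x)\ln\frac{f(y,x)}{\pi(x)}\,dy. \tag{7}$$
Factoring $f$ in the two possible orders gives
$$S(Y,X)=H(Y\mid X)-\mathrm{KL}(\operatorname{law}X\,\|\,\pi)=H(Y)-\mathbb E\,\mathrm{KL}\big(\mathbb P(X=\cdot\mid Y)\,\|\,\pi\big). \tag{8}$$
Let $S_t=S(Y_t,X_t)$. We advance the iterate first and the chain second.

Given $X_t=x$, the iterate $\theta_t$ takes finitely many values. By (3), Lemma 3 applies to $v=\alpha g(\cdot\,;x)$ with $\epsilon=2L\alpha\lambda^{h-1}$, which is at most $1/2$ because $\lambda\ge\lambda_*$. The first form in (8) gives
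$$S(Y_{t+1},X_t)\ge S_t-12dL\alpha\lambda^{h-1}. \tag{9}$$

Next let $\nu'=\mathbb P(X_t=\cdot\mid Y_{t+1})$. Given $X_t$, the variables $X_{t+1}$ and $Y_{t+1}$ are independent, so $\nu_{t+1}=\nu'P$. In particular, $\|\nu_{t+1}-\pi\|_1\le\|\nu'-\pi\|_1$. Lemma 4 and the second form in (8) give
$$S_{t+1}\ge S(Y_{t+1},X_t)+\tfrac14(1-\varrho^2)\Delta_{t+1}(\lambda)^2. \tag{10}$$
Combining (9) and (10), for $t\ge1$,
$$\tfrac14(1-\varrho^2)\Delta_t(\lambda)^2\le S_t-S_{t-1}+12dL\alpha\lambda^{h-1}. \tag{11}$$

Conditioning reduces entropy, and a Gaussian maximizes entropy for a given second moment. So (8) and Theorem 1 give
$$\ln\min_x\pi(x)\le S_t-H(\lambda N)\le\tfrac d2\ln(1+B/\lambda^2).$$
All the $S_t$ therefore lie in an interval of length $R\le CB\lambda^{h-1}$. The weights are non-decreasing and at most $1$, so summation by parts gives $\sum_{t=1}^{T-1}w_t(S_t-S_{t-1})\le R$. Multiply (11) by $w_t$ and sum. The claim follows from $\sum_tw_t\le1/(\alpha\beta)$ and $\Delta_0(\lambda)^2\le4$. ∎

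It remains to bound $e_t$ by these dependence coefficients. Put $\lambda_j=2^{-j/2}\sqrt\alpha$, and let $J$ be the largest index with $\lambda_J\ge\lambda_*$. Such an index exists for small $\alpha$, and $\lambda_J\le\sqrt2\lambda_*$.

**Lemma 6.** *Suppose $h<1/2$, and let $Z_t=\lambda_J^h+\sum_{j=0}^J\lambda_j^h\Delta_t(\lambda_j)$. Then*
$$e_t\le\tfrac\beta2d_t+C(\alpha+\zeta^t)B+CZ_t^2.$$

*Proof.* Let $K_\lambda F(\theta;x)=\mathbb EF(\theta+\lambda N;x)$. This operator preserves centering. Split $u=K_{\lambda_0}u+\tilde u$.

*The smooth part.* The function $K_{\lambda_0}u$ has linear growth. Its Jacobian is
$$\lambda_0^{-1}\,\mathbb E\big[(u(\theta+\lambda_0N;x)-u(\theta;x))N^\top\big],$$
which by (3) has norm at most $C\lambda_0^{h-1}\le C\alpha^{-1/2}$. By Lemma 2, this part contributes at most $C(\alpha+\zeta^t)B+C\sqrt{\alpha Bd_t}$ to $e_t$.

*The rough part.* The function $\tilde u$ is bounded by $C\lambda_0^h$ and satisfies (3) with $8L$ in place of $2L$. Let $F(\theta;x)=\langle\theta,\tilde u(\theta;x)\rangle$ and $F_\lambda=F-K_\lambda F$. Since $\mathbb EN=0$,
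$$F_\lambda(\theta;x)=\mathbb E\big\langle\theta+\lambda N,\ \tilde u(\theta;x)-\tilde u(\theta+\lambda N;x)\big\rangle.$$
Hence, for $\lambda\le1$,
$$|F(\theta;x)|\le C\lambda_0^h\|\theta\|,\qquad|F_\lambda(\theta;x)|\le C\lambda^h(\|\theta\|+\lambda). \tag{12}$$
The identity $K_{\lambda_j}K_{\lambda_j}=K_{\lambda_{j-1}}$ gives the telescoping decomposition
$$F=K_{\lambda_0}F+\sum_{j=1}^JK_{\lambda_j}F_{\lambda_j}+F_{\lambda_J}. \tag{13}$$

Suppose $G$ is centered and $|G(y;x)|\le C\lambda^h(\|y\|+\lambda)$. By Cauchy–Schwarz,
$$\mathbb EK_\lambda G(\theta_t;X_t)=\mathbb E\sum_x\big(\nu_t(x)-\pi(x)\big)G(Y_t;x)\le C\lambda^h(\sqrt{d_t}+\lambda)\,\Delta_t(\lambda).$$
Apply this to each smoothed term of (13), and bound the last term directly by (12). Since $\lambda_j\le\sqrt\alpha$,
$$\mathbb EF(\theta_t;X_t)\le C(\sqrt{d_t}+\sqrt\alpha)Z_t.$$
Adding the two parts and applying Young's inequality completes the proof. ∎

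We can now prove the upper bounds in all three cases.

**Theorem 2 (Convergence Rate).** *Let $p$ be given by (5). For $\alpha\le\bar\alpha$ and all $T\ge0$,*
$$d_T\le e^{-\alpha\beta T}d_0+CB\alpha^p.$$
*In the single case $0<\varrho<1$ and $h=1/3$, replace $\alpha^p$ by $\alpha\ln^2(1/\alpha)$.*

*Proof.* If $\varrho=1$ or $h\ge1/2$, this is Theorem 1. If $\varrho=0$, then $e_0\le CB$ and $e_t=0$ for $t\ge1$, so the claim follows from (6).

Otherwise, insert Lemma 6 into (6) and unroll to get
$$d_T\le e^{-\alpha\beta T}d_0+CB\alpha+C\alpha\sum_{t<T}w_tZ_t^2.$$
Minkowski's inequality and Lemma 5 give
$$\Big(\alpha\sum_{t<T}w_tZ_t^2\Big)^{1/2}\le C\lambda_*^h+C\sqrt{\alpha B}\,\sum_{j=0}^J\lambda_j^{(3h-1)/2}.$$

- If $h>1/3$, the sum over $j$ is bounded and $\lambda_*^h\le C\sqrt\alpha$.
- If $h=1/3$, the sum equals $J+1\le C\ln(1/\alpha)$, and again $\lambda_*^h\le C\sqrt\alpha$.
- If $h<1/3$, the sum is at most $C\lambda_*^{(3h-1)/2}$. Since $\alpha\le\lambda_*^{1-h}$, the right side is at most $C\sqrt B\lambda_*^h$.

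Squaring gives the stated bound in each case. ∎

**Remark 1.** Taking $\alpha=\ln T/(\beta T)$ gives $d_T=\tilde O(T^{-p})$. On a reversible chain, the rate $\tilde O(1/T)$ therefore holds for every $h\ge1/3$.

**Comments on the analysis.** The recursion (6) and the induction in Theorem 1 follow [1]. The entropy argument combines several earlier ideas. Entropy increments are used to bound dependence for random walks in [14], and inequality (11) resembles the balance between memory and dissipation in [15]. Multiscale information bounds and auxiliary Gaussian noise are used to study generalization in [16] and [17], respectively. The entropy derivative behind Lemma 3 is familiar from entropic Kneser–Poulsen inequalities [18]. The exponent $3h-1$ also appears in the proof of energy conservation above Onsager's threshold [19]. What is new here is the dependence bound of Lemma 5 and its use to control the Markovian term $e_t$.

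## 4 Matching Lower Bounds

We first treat $\varrho=1$. Lemma 1 supplies a bit that is known one step ahead. Our example stores this bit in the iterate as an offset of size $\alpha$. A rough term then reads the offset and pushes away from the root for both values of the bit.

**Theorem 3.** *Let $P$ satisfy Assumption 1 with $\varrho=1$, and let $h\in(0,1)$. There is a scalar problem satisfying Assumptions 2 and 3, with $\bar g(\theta)=-\theta$, for which the following holds. If $\theta_0=1$ and $\bar\alpha\ge\alpha_0\ge\alpha_1\ge\dots>0$, then on every sample path,*
$$\theta_t\ge\alpha_t^h\ \text{ for all }t\ge0,\qquad\min_{t\le T}\theta_t\ge cT^{-h}\ \text{ for all }T\ge1.$$

*Proof.* *Construction.* Take $b,b^+$ from Lemma 1. By stationarity, they have the same $\pi$-mean $\mu\in(0,1)$. Set
$$A=\frac2{\min\{\mu,1-\mu\}},\qquad A'=2(1+2A),\qquad\ell_k=2^{-k},\qquad a_k=\ell_k^h.$$
Choose $k_0$ so that, for $k\ge k_0$, the intervals $[a_k-\ell_k,a_k+2\ell_k]$ are disjoint, $\ell_k\le a_k/2$, and $8A'a_k\le1$. Put $\bar\alpha=\ell_{k_0}$.

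Let $\varphi:\mathbb R\to[-1,1]$ be $8$-Lipschitz and supported in $[-1,2]$, with $\varphi=-1$ on $[0,\frac14]$ and $\varphi=1$ on $[\frac12,\frac54]$. Define
$$W(\theta)=A\sum_{k\ge k_0}a_k\,\varphi\Big(\frac{\theta-a_k}{\ell_k}\Big),\qquad g(\theta;x)=-\theta+b^+(x)-b(x)+(b(x)-\mu)W(\theta).$$
Each bump of $W$ is $h$-Hölder with constant $8A$. The bumps have disjoint supports, so $W$ is $h$-Hölder with constant $16A$. Also $|W(\theta)|\le2A|\theta|$ and $\bar g(\theta)=-\theta$. Thus the assumptions hold.

*The barrier.* Write $b_t=b(X_t)$ and $y_t=\theta_t-\alpha_tb_t$. Since $b^+(X_t)=b_{t+1}$,
$$y_{t+1}=y_t+\alpha_tD_t+(\alpha_t-\alpha_{t+1})b_{t+1}\ge y_t+\alpha_tD_t,\qquad D_t=-\theta_t+(b_t-\mu)W(\theta_t).$$
Define $k=k(t)$ by $\ell_k/2<\alpha_t\le\ell_k$. We claim that $y_t\ge a_k$ implies $y_{t+1}\ge a_k$.

If $y_t\ge a_k$, then $0<\theta_t\le2y_t$, and therefore
$$y_{t+1}\ge(1-A'\alpha_t)y_t. \tag{14}$$
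Suppose first that $y_t>a_k+\ell_k/4$. Then (14) gives
$$y_{t+1}\ge(1-A'\ell_k)(a_k+\ell_k/4)\ge a_k+\ell_k/4-2A'\ell_ka_k\ge a_k.$$
Suppose instead that $y_t\in[a_k,a_k+\ell_k/4]$. Then $(\theta_t-a_k)/\ell_k$ lies in $[0,\frac14]$ if $b_t=0$, and in $[\frac12,\frac54]$ if $b_t=1$. In both cases $(b_t-\mu)W(\theta_t)\ge2a_k\ge\theta_t$, so $D_t\ge0$. This proves the claim.

We have $y_0\ge1/2\ge a_{k(0)}$, and $a_{k(t)}$ is non-increasing in $t$. By induction, $y_t$ and $y_{t+1}$ are both at least $a_{k(t)}\ge\alpha_t^h$ for every $t$. Since $\theta_t\ge y_t$, the first assertion follows.

*Finite horizon.* Let $t_0$, possibly infinite, be the first time at which $\alpha_t<1/T$. For $t\le t_0$, the bounds just proved give $y_t\ge T^{-h}/2$. For $t_0<t\le T$, inequality (14) and $A'\alpha_t\le1/2$ give $y_t\ge e^{-2A'}y_{t_0}$. ∎

**Remark 2.** The proof is pathwise, so the step-sizes may depend on the data. Every convex combination of $\theta_0,\dots,\theta_T$ has squared error at least $c^2T^{-2h}$. This includes Polyak–Ruppert averaging and the weighted average of [1, Theorem 3]. The theorem applies to $X_t=(s_t,s_{t+1})$ with independent fair bits $s_t$, a chain that mixes exactly in two steps.

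The second example works for every chain that is not i.i.d. It uses the known fact that Euler's method for $\dot z=-\operatorname{sgn}(z)|z|^h$ oscillates near the origin; see [20]. We let the amplitude of this oscillation record the recent data.

**Theorem 4.** *Let $P$ satisfy Assumption 1 with $\varrho>0$, and let $h\in(0,1/2)$. There is a problem in $\mathbb R^2$ satisfying Assumptions 2 and 3, with $\theta^*=0$, whose iterates $\theta_t=(y_t,z_t)$ have the following property. For every $\alpha\le\bar\alpha$, every $y_0$, and all but countably many $z_0$,*
$$\liminf_{t\to\infty}\mathbb Ey_t\ge c\,\alpha^{h/(1-h)}.$$

*Proof.* *Construction.* Since $\varrho>0$, there is a centered $\phi$ with $f:=P\phi\ne0$. Scale it so that $\max_x|f(x)|\le1$. Put $\kappa=2h-1$ and $\chi=\phi-\kappa f$. Both $f$ and $\chi$ are centered. For a small $\delta\in(0,1/4)$, to be fixed independently of $\alpha$, define
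$$g\big((y,z);x\big)=\Big(-y+\chi(x)|z|^h,\ \ -(2+\delta f(x))\operatorname{sgn}(z)\max\{|z|,|z|^h\}\Big).$$
Assumptions 2 and 3 hold with $\beta=1$. Let $\alpha\le\delta$.

Each update map of the coordinate $z$ is finite-to-one. Hence only countably many $z_0$ can reach $0$ along some path, and we exclude them. The coordinate $z$ shrinks geometrically while $|z|>1$, and $[-1,1]$ is invariant. Put $\lambda=\alpha^{1/(1-h)}$ and $r_t=|z_t|/\lambda$. Once $|z_t|\le1$,
$$r_{t+1}=\big|(2+\delta f(X_t))r_t^h-r_t\big|. \tag{15}$$

*The amplitude settles near $1$.* The coefficient of $r_t^h$ in (15) lies in $[1,3]$, and $h<1/2$. Therefore:

- if $r_t>9$, then $r_{t+1}\le r_t-1$;
- if $r_t\le9$, then $r_{t+1}\le9$;
- if $r_t<1/9$, then $r_{t+1}\ge2r_t$.

So $r_t$ eventually stays in $(0,9]$, and $r_t\ge1/9$ infinitely often.

Let $\xi_t=r_t-1$ and $Q(r)=2\frac{r^h-1}{r-1}-1$, with $Q(1)=\kappa$. The function $Q$ is continuous on $(0,\infty)$ and takes values in $(-1,1)$. As $r\downarrow0$, we have $1-Q(r)\sim2r^h$. Hence there is $c_0>0$ with $|Q(r)|\le1-c_0r^h$ on $(0,9]$.

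Equation (15) gives $|\xi_{t+1}|\le|Q(r_t)||\xi_t|+\delta r_t^h$. For large $t$, it follows that
$$|\xi_{t+1}|-\delta/c_0\le(1-c_0r_t^h)\big(|\xi_t|-\delta/c_0\big).$$
Since $\sum_tr_t^h=\infty$, every path eventually satisfies $|\xi_t|\le2\delta/c_0$. For small $\delta$, Taylor expansion then gives
$$\xi_{t+1}=\kappa\xi_t+\delta f(X_t)+O(\delta^2),\qquad r_t^h=1+h\xi_t+O(\delta^2). \tag{16}$$
In this proof, implied constants depend only on $h$ and $\phi$. For fixed $\alpha$ and $z_0$, the $r_t$ are uniformly bounded. By bounded convergence, we may use (16) inside expectations at the cost of an error $o(1)$ as $t\to\infty$.

*The bias.* Let $m_t=\mathbb E[\xi_t\phi(X_t)]$, so that $m_t=O(\delta)+o(1)$. By the Markov property and (16),
$$m_{t+1}=\mathbb E[\xi_{t+1}f(X_t)]=\kappa\,\mathbb E[\xi_tf(X_t)]+\delta\|f\|_\pi^2+O(\delta^2)+o(1).$$
Using $\chi=\phi-\kappa f$ and $\mathbb E\chi(X_t)\to0$, we obtain
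$$\mathbb E[\chi(X_t)r_t^h]=h(m_t-m_{t+1})+h\delta\|f\|_\pi^2+O(\delta^2)+o(1).$$
Now $y_{t+1}=(1-\alpha)y_t+\alpha\lambda^h\chi(X_t)r_t^h$. Since $\alpha\le\delta$, the sequence $\eta_t=\lambda^{-h}\mathbb Ey_t+\alpha hm_t$ satisfies
$$\eta_{t+1}=(1-\alpha)\eta_t+\alpha\big(h\delta\|f\|_\pi^2+O(\delta^2)+o(1)\big).$$
Therefore $\liminf_t\lambda^{-h}\mathbb Ey_t\ge h\delta\|f\|_\pi^2-O(\delta^2)$. Fix $\delta$ so that the right side is positive, and take $\bar\alpha=\delta$. ∎

Together, the two examples show that no exponent in Theorem 2 can be increased.

**Corollary 1.** *For every $P$ satisfying Assumption 1 and every $h\in(0,1]$, there is a problem in dimension at most two, satisfying Assumptions 2 and 3, such that*
$$\sup_{\|\theta_0\|\le1}\ \liminf_{t\to\infty}d_t\ge c\,\alpha^p\qquad\text{for all }\alpha\le\bar\alpha.$$

*Proof.* If $p<1$, use Theorem 3 when $\varrho=1$. When $0<\varrho<1$, use Theorem 4 and $d_t\ge(\mathbb Ey_t)^2$. If $p=1$, the usual additive-noise example suffices; it is given in the Appendix. ∎

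## 5 An Application of the Entropy Argument

Section 4 of [1] treats imperfect communication as a disturbance to be bounded. For rough updates, one such disturbance improves the worst-case rate. Consider
$$\theta_{t+1}=\theta_t+\alpha I_t\,g(\theta_t;X_t), \tag{17}$$
where the $I_t\in\{0,1\}$ are i.i.d., independent of the chain, and $\mathbb P(I_t=0)=q\in(0,1)$. Constants may now also depend on $q$.

**Theorem 5.** *Under Assumptions 1–3, for any value of $\varrho$ and for $\alpha\le\bar\alpha$, the iterates (17) satisfy*
$$d_T\le e^{-(1-q)\alpha\beta T}d_0+CB\,\alpha^{\min\{1,\,2h/(1-h)\}},$$
*with an extra factor $\ln^2(1/\alpha)$ in the last term if $h=1/3$. If $\varrho>0$ and $h<1/3$, the exponent cannot be increased.*

*Proof.* The variable $I_t$ is independent of $(\theta_t,X_t)$, so (6) holds with $(1-q)\alpha$ in place of $\alpha$. In Lemma 2, we also condition on $I_0,\dots,I_k$. The proofs of Theorem 1 and Lemma 6 are otherwise unchanged. It therefore suffices to prove Lemma 5 without assuming $\varrho<1$, for the weights $w_t=(1-(1-q)\alpha\beta)^{T-1-t}$.

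By (2), there is an $n$ such that $P^n$ has maximal correlation at most $1/2$. Condition on the pattern $(I_t,\dots,I_{t+n-1})$, which leaves the law of $(Y_t,X_t)$ unchanged. For every pattern, (9) and (10) show that $S$ falls by at most $12ndL\alpha\lambda^{h-1}$ over these $n$ steps.

The all-zero pattern has probability $q^n$. For this pattern $Y_{t+n}=Y_t$, and Lemma 4 applied to $P^n$ shows that $S$ rises by at least $\frac3{16}\Delta_t(\lambda)^2$. The functional (7) is concave in the joint law, so
$$S_{t+n}\ge S_t+\tfrac3{16}q^n\Delta_t(\lambda)^2-12ndL\alpha\lambda^{h-1}.$$
Summing by parts within each residue class modulo $n$ gives the conclusion of Lemma 5. The proof of Theorem 2 now gives the upper bound.

For the lower bound, use the example of Theorem 4 with $\chi=\phi-\kappa'f$, where $\kappa'=q+(1-q)\kappa$. Almost surely, infinitely many updates are performed, so the amplitude settles as before. Averaging over $I_t$ replaces the first relation in (16) by
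$$\mathbb E[\xi_{t+1}\mid\xi_t,X_t]=\kappa'\xi_t+(1-q)\delta f(X_t)+O(\delta^2).$$
The same bias calculation, with step-size $(1-q)\alpha$, gives
$$\liminf_t\lambda^{-h}\mathbb Ey_t\ge(1-q)h\delta\|f\|_\pi^2-O(\delta^2),$$
which is positive for small $\delta$. ∎

For example, take transition tuples and $h=1/3$. In the worst case, every small non-increasing schedule leaves a squared error of order at least $T^{-2/3}$. Discarding one percent of the updates at random gives $\tilde O(1/T)$.

This differs from keeping one sample per mixing time, as in [21]. That scheme makes the retained data nearly independent and is not covered by our lower bounds. In (17), the retained data remain dependent, and $q$ is chosen without knowledge of the chain.

## 6 Conclusion

The Lipschitz hypothesis in [1, Theorem 4] can be weakened to Hölder continuity without changing the exponent of the error. The critical Hölder exponent is $0$, $1/3$ or $1/2$, depending only on the maximal correlation of the chain. Below it, Theorem 2 and Corollary 1 give the exact worst-case order in $\alpha$. Three questions remain open.

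1. When $h=1/3$ and $0<\varrho<1$, we place the worst-case error only between $\alpha$ and $\alpha\ln^2(1/\alpha)$.
2. Our constants depend on the dimension and on the chain, and we have not optimized them. In particular, we have not described the crossover as $\varrho\uparrow1$.
3. Theorem 4 uses two dimensions and a constant step-size. We do not know whether its exponent persists for scalar problems or for all non-increasing schedules.

## Appendix: Omitted Proofs

**Proof of Lemma 3.** For $s\in[0,1]$, let $U_s=\Theta+sv(\Theta)+\lambda N$. Its density $f_s$ is a finite Gaussian mixture, so we may differentiate $H(U_s)=-\mathbb E\ln f_s(U_s)$ under the expectation. We have $\int\partial_sf_s=0$ and $-\nabla\ln f_s(U_s)=\lambda^{-1}\mathbb E[N\mid U_s]$. Hence
$$\frac d{ds}H(U_s)=\frac1\lambda\,\mathbb E\big\langle\mathbb E[N\mid U_s],v(\Theta)\big\rangle.$$

Let $(\Theta',N')$ be a conditionally independent copy of $(\Theta,N)$ given $U_s$. It has the same unconditional law as $(\Theta,N)$, so $\mathbb E\langle N',v(\Theta')\rangle=0$. Therefore
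$$\frac d{ds}H(U_s)=\frac1\lambda\,\mathbb E\big\langle N',v(\Theta)-v(\Theta')\big\rangle.$$

Put $V=\|v(\Theta)-v(\Theta')\|$. Both pairs produce the same $U_s$, so $\|\Theta-\Theta'\|\le V+\lambda\|N-N'\|$. The hypothesis on $v$ and $\epsilon\le1/2$ then give $V\le2\epsilon\lambda(1+\|N\|+\|N'\|)$. By Cauchy–Schwarz,
$$\Big|\frac d{ds}H(U_s)\Big|\le2\epsilon(\sqrt d+2d)\le6d\epsilon.$$
Integrating over $s\in[0,1]$ proves the lemma. ∎

**Proof of Lemma 4.** For $Z\ge0$, let $\operatorname{Ent}Z=\mathbb E[Z\ln Z]-\mathbb EZ\ln\mathbb EZ$. We first show that $\operatorname{Ent}Z\ge\operatorname{Var}\sqrt Z$. By homogeneity, assume $\mathbb EZ=1$. Jensen's inequality, under the measure with density $Z$, gives
$$\operatorname{Ent}Z\ge-2\ln\mathbb E\sqrt Z\ge1-(\mathbb E\sqrt Z)^2=\operatorname{Var}\sqrt Z.$$

Let $(X,X')$ be consecutive states of the stationary chain, and let $Z=\nu(X)/\pi(X)$. Then $\mathbb E[Z\mid X']=(\nu P)(X')/\pi(X')$, so
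$$\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu P\|\pi)=\mathbb E\operatorname{Ent}(Z\mid X')\ge\mathbb E\operatorname{Var}(\sqrt Z\mid X')\ge(1-\varrho^2)\operatorname{Var}\sqrt Z.$$
The last step holds because the adjoint of $P$ in $L^2(\pi)$ also has norm $\varrho$ on centered functions. Finally, by Cauchy–Schwarz,
$$\|\nu-\pi\|_1^2=(\mathbb E|Z-1|)^2\le\mathbb E(\sqrt Z-1)^2\;\mathbb E(\sqrt Z+1)^2=4\operatorname{Var}\sqrt Z.\qquad∎$$

**Proof of Corollary 1 when $p=1$.** Let $\phi:\mathcal X\to\mathbb R$ be injective. Take $g(\theta;x)=-\theta+\phi(x)-P\phi(x)$ and $\theta_0=0$. By Assumption 1 and $|\mathcal X|\ge2$, some row of $P$ is not a point mass. So (4) gives $v:=\|\phi\|_\pi^2-\|P\phi\|_\pi^2>0$. We have
$$\theta_T=\alpha\sum_{t<T}(1-\alpha)^{T-1-t}\Big(\big[\phi(X_{t+1})-P\phi(X_t)\big]+\big[\phi(X_t)-\phi(X_{t+1})\big]\Big).$$
The first brackets are martingale differences, and the second moment of their contribution tends to $\alpha v/(2-\alpha)$. By summation by parts, the second brackets contribute at most $C\alpha$ in absolute value. Hence $\liminf_Td_T\ge c\alpha$ for small $\alpha$. ∎
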